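# Optimization and Recovery in Over-Realized Dictionary Learning: Linearly Many Extra Atoms Remove the Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionaries are recovered better in practice when the learner has more atoms than the model that generated the data, and it has been suggested that the extra atoms change the optimization landscape. We prove such a change for the standard $\ell_1$ objective and determine the order of the size at which it occurs. Suppose the data come from $p$ incoherent atoms. For small regularization, with $p$ learned atoms and still with $(1+c)p$, the risk has local minima that are nearly orthogonal to every true atom and that no replacement of a single atom can improve. With $Cp$ atoms, no such point remains. A Polyak–Łojasiewicz inequality for single-atom replacements then holds on the whole space of dictionaries, up to a vanishing error. As a result, any descent method that includes these replacements recovers the model at a linear rate from every initialization. The constant $C$ depends on neither the dimension nor the sparsity, which may be nearly linear. We also show that clustering the learned atoms by usage distills an accurate dictionary of the original size.

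## 1 Introduction

Sparse representation models write a signal $x\in\mathbb R^d$ as $x=D_0\gamma$, where $D_0$ has $p$ unit columns, or atoms, and $\gamma$ has $k$ nonzero entries. Dictionary learning estimates $D_0$ from samples, usually by descending a nonconvex risk (Aharon et al., 2006; Mairal et al., 2010). Sulam, You and Zhu (2020) found that these methods recover $D_0$ much better when they are *over-realized*, that is, run with $p'>p$ atoms; see also Buhai et al. (2019). Their analysis relates recovery to risk, but does not say why the larger problem is easier to solve. They report that luckier initial atoms do not account for the whole effect, suggest a change in the landscape, and ask how much over-realization is needed.

This is our first question: *what do extra atoms do to the landscape, and how many does it take?* We call a dictionary a trap if it is far from $D_0$ and cannot be improved either by a small perturbation or by replacing one atom with an arbitrary unit vector. We show that traps exist at the true size and survive a linear number of extra atoms, whereas a large enough constant multiple of $p$ removes all of them. In this sense $\Theta(p)$ extra atoms are necessary and sufficient.

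The second question is: *can the larger model be reduced to $p$ atoms without assumptions on its surplus atoms?* The pruning guarantee of Sulam et al. requires each learned atom to be either close to a true atom or incoherent with all of them. We give a rule that needs only a small risk.

Earlier work on this landscape is of three kinds. Alternating minimization converges from a good initialization (Arora et al., 2015; Agarwal et al., 2016; Ruetz and Schnass, 2023). Global results hold for complete dictionaries or for surrogate objectives (Sun et al., 2017; Wang et al., 2019; Qu et al., 2019). The $\ell_1$ problem also becomes convex once $p'$ is large compared with the number of samples, but its optimum then memorizes the samples (Bach et al., 2008; Haeffele and Vidal, 2015; Dorrell, 2026).

Separately, Garfinkle and Hillar (2019) and Peng et al. (2026) identify atoms from near-optimal dictionaries of the wrong size, without addressing how to reach them. Purpose-built algorithms avoid the risk altogether (Novikov and White, 2023; Christie et al., 2026). Replacing atoms is a standard heuristic, studied in detail by Pali and Schnass (2018), for which we know of no global recovery guarantee. The principle that a larger budget makes swaps effective comes from sparse convex optimization (Shalev-Shwartz et al., 2010) and clustering (Makarychev et al., 2016), and our upper bound follows that outline.

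**Overview.** Section 2 fixes the model. Section 3 presents the traps and the main theorem, Section 4 treats distillation, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal D_m$ be the set of $d\times m$ matrices with unit columns, and let $D_0\in\mathcal D_p$ have atoms $D^0_i$ and mutual coherence $\mu$. A sample is $x=D_0\gamma$. The support $S$ of $\gamma$ is a uniform $k$-subset of $[p]$, and the nonzero entries are i.i.d. from a law $\mathcal P$. We assume that $\mathcal P$ has unit variance, support $[-B,B]$, and an even density $\rho$ that is nonincreasing on $(0,B]$. Uniform and truncated Gaussian laws qualify.

For $0<\lambda<B$, the loss and the risk are
$$f_x(D)=\min_\alpha\ \tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1,\qquad \mathcal R(D)=\mathbb E f_x(D).\tag{1}$$
We fix a measurable optimal code $\alpha=\alpha(x)$, with residual $r=x-D\alpha$. The *usage* of atom $j$ is $w_j=\mathbb E|\alpha_j|$. For $\gamma_1\sim\mathcal P$ let $h(t)=\mathbb E\max_{|b|\le t}(b\gamma_1-b^2/2)$, and define the excess risk
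$$\mathcal E(D)=\mathcal R(D)-k\,h(\lambda).$$
The baseline $k\,h(\lambda)$ is the expected cost of the soft-thresholded true code, so $\mathcal E(D_0)\le0$.

**Recovery.** For unit vectors let $\Delta(u,v)=\min_\pm\|u\pm v\|$. This satisfies the triangle inequality. Let $\Delta(u,D)$ be its minimum over the columns of $D$. We use the recovery error of Sulam et al.,
$$d(D_0,D)=\frac1p\sum_{i=1}^p\Delta(D_i^0,D)^2\in[0,2].\tag{2}$$

**Size conditions.** Our positive results assume that $p'\ge3$ and that, for some $\epsilon\le\epsilon_0$ and $\tau=\epsilon/\log p'$,
$$\mu\le\frac{\tau^2}2,\qquad k\|D_0\|^2\le\tau^2p,\qquad \max_{|S|=k}\|(D_0)_S\|^2\le2,\qquad kp'\le\epsilon\tau^4p^2.\tag{3}$$
In these results, $\epsilon_0,c,C,C_0$ are positive constants depending only on $\mathcal P$ and $\lambda$. Nothing is assumed about the learned dictionary.

For example, suppose $D_0$ has independent uniformly random atoms and $d\le p\le d^{O(1)}$. By the standard bounds on coherence, operator norm and restricted isometry, (3) holds with high probability and with $\epsilon\to0$ whenever $k=o(d/\log^4d)$ and $p'=o(p^2/(k\log^4p))$.

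## 3 Descending over larger dictionaries

No amount of over-realization can eliminate all spurious local minima. If every learned atom has correlation below $\lambda/(kB)$ with every true atom, then no atom is ever used and the risk is locally constant. Practical algorithms leave such points by replacing atoms, so we measure what a replacement can gain. Let $D^{j\to u}$ be $D$ with its $j$-th atom replaced by $u$, and put
$$\Gamma_j(D)=\mathcal R(D)-\min_{\|u\|=1}\mathcal R(D^{j\to u}).$$
We call $D$ an *atom-wise minimizer* if $\Gamma_j(D)=0$ for all $j$. Near the true size, even this strong form of optimality does not imply recovery.

**Theorem 3.1.** *Fix $k$, $\mathcal P$ and a sufficiently large prime $q$. For every sufficiently small $\lambda$ there are $\mu_0,p_0>0$ with the following property. Let*
$$p=mq^2+m'(q^2+q+1)\ge p_0,\qquad p'=p+mq,$$
*with integers $m,m'\ge0$. For every $D_0\in\mathcal D_p$ with $\mu\le\mu_0$, the risk has a local minimizer $D\in\mathcal D_{p'}$ that is also an atom-wise minimizer and satisfies $|\langle D_i^0,D_j\rangle|\le2/\sqrt q$ for all $i,j$. In particular, $d(D_0,D)\ge2-4/\sqrt q$.*

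The choice $m=0$ gives $p'=p$, and $m'=0$ gives $p'=(1+1/q)p$. The recovery error is close to its largest possible value. The construction, given in Appendix C, arranges the true atoms as the points of finite planes and assigns one learned atom to each line.

### 3.1 Recovery guarantees via single-atom descent

We first relate the risk to recovery.

**Lemma 3.2.** *Under (3), every dictionary $D$ with at most $p'$ atoms satisfies*
$$c\,k\,d(D_0,D)\le\mathcal E(D)+Ck\epsilon.$$

Our main result says that in an over-realized model, a typical atom can always remove a share of order $1/p$ of the excess risk.

**Theorem 3.3.** *Assume (3) and $p'\ge C_0p$. For every $D\in\mathcal D_{p'}$, at least half of the indices $j$ satisfy*
$$\Gamma_j(D)\ \ge\ \frac cp\,\big(\mathcal E(D)-Ck\epsilon\big).\tag{4}$$
*Consequently, every atom-wise minimizer has $d(D_0,D)\le C\epsilon$.*

Theorems 3.1 and 3.3 apply to the same data. Take a random overcomplete $D_0$, fixed $k$ and small fixed $\lambda$, and let $d\to\infty$. The worst recovery error among atom-wise minimizers stays close to $2$ at $p'=(1+1/q)p$, and tends to $0$ at the fixed ratio $p'/p=\lceil C_0\rceil$.

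The proof uses only a short list of replacements. Call a set $\mathcal C$ of unit vectors a *pool* if $\Delta(D_i^0,\mathcal C)\le\epsilon/\sqrt k$ for all $i$. A pool may contain any number of useless vectors. For any pool, we prove (4) with $u$ restricted to

- the vectors $g\in\mathcal C$;
- the normalized vectors $D_j\pm g$, for $g\in\mathcal C$;
- the reflections $2\langle D_l,D_j\rangle D_j-D_l$, for $l\in[p']$.

Now consider any procedure of the following form. In each round it picks $j$ uniformly at random and replaces $D_j$ by the best vector for the empirical risk, taken from the sphere or from this list. It may then perform any other steps that do not increase the empirical risk.

**Corollary 3.4.** *In the setting of Theorem 3.3, draw $n\ge C\epsilon^{-2}p^2\big(dp'\log(p/\epsilon)+\log(1/\eta)\big)$ samples. With probability at least $1-\eta$, every such procedure, from every initialization, satisfies after $t$ rounds*
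$$\mathbb E\,d(D_0,D^{(t)})\le C\big(e^{-ct/p}+\epsilon\big),$$
*where the expectation is over the choice of indices. If also $n\ge Cp(8Bk/\epsilon)^{k-1}\log(p/\eta)$, then the normalized samples form a pool with probability at least $1-\eta$.*

Thus $O(p\log(1/\epsilon))$ replacements suffice, and for fixed $k$ each takes polynomial time. The guarantee depends neither on the initialization nor on the other descent steps. This agrees with the observations of Sulam et al. that the benefit appears across algorithms and is not explained by initialization alone.

We sketch the proof of Theorem 3.3, which is given in Appendix A. A replacement is an insertion together with a deletion. Convexity of the loss in $x$ shows that inserting some true atom gains about $\mathcal E/p$. For deletion, a dual certificate shows that the excess risk bounds the total usage of the learned atoms, weighted by their squared distances to the true ones. Once $p$ atoms are set aside, each remaining atom is either far from the truth or nearly a duplicate. In both cases its share of this weighted usage bounds the cost of deleting it, unless moving it already lowers the risk. A typical deletion therefore costs about $\mathcal E/p'$, and the gain wins when $p'\ge C_0p$.

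## 4 Distilling to the original size

Sulam et al. observed that the smallest usage drops once the model is large enough. For our notion of usage, such a drop certifies recovery at any size.

**Proposition 4.1.** *Under (3), every atom-wise minimizer $D\in\mathcal D_{p'}$ satisfies*
$$d(D_0,D)\le C\Big(\frac pk\min_jw_j+\epsilon\Big).$$

Near-duplicates can share the usage of one true atom, so we merge atoms instead of ranking them. For a set $Z$ of atoms let
$$Q(Z)=\sum_jw_j\,\Delta(D_j,Z)^2.$$
Minimizing $Q$ over sets of $p$ columns of $D$ is a metric clustering problem, which has a polynomial-time constant-factor approximation (Gupta and Tangwongsan, 2008).

**Theorem 4.2.** *Assume (3) and $p'\ge p$. Let $D\in\mathcal D_{p'}$ be arbitrary, and let $\hat D$ consist of $p$ columns of $D$ that minimize $Q$ up to a factor $a\ge1$. Then, with the minimum taken over signed permutations $P$,*
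$$\frac{ck}{p}\min_P\|D_0-\hat DP\|_F^2\le a\,\big(\mathcal E(D)+Ck\epsilon\big).$$

Over-realizing, descending and distilling therefore returns exactly $p$ atoms with mean squared error $O(\epsilon)$.

## 5 Final Remarks

Over-realization by a constant factor changes the $\ell_1$ landscape from one with traps to one on which single-atom descent converges globally, and a factor $1+o(1)$ does not.

Several questions are left open. We locate the threshold only up to a constant, and we show that traps exist without showing that random initializations reach them. For growing $k$, our polynomial bound is on the number of replacements, and the running time is polynomial only when a pool of polynomial size is available. The recovery error is an average over atoms, and the sample size has not been optimized. Finally, the data are noiseless and the proofs use convexity of the coding problem, so they do not cover $\ell_0$ or greedy coding.

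# Appendix

## A Recovery Guarantees

In Appendices A and B we assume (3), and $D$ has at most $p'$ atoms. Write $c_{ij}=\langle D_i^0,D_j\rangle$.

The optimality conditions for (1) are $|\langle D_j,r\rangle|\le\lambda$ and $\alpha_j\langle D_j,r\rangle=\lambda|\alpha_j|$. The map $x\mapsto f_x(D)$ is convex with gradient $r$, and $\|r\|\le\|x\|$. Samples satisfy $\lambda\|\alpha\|_1\le f_x(D)\le\frac12\|x\|^2\le B^2k$ and $\mathbb E\|x\|^2=k$. Expanding the square gives, for every $z\in\mathbb R^d$,
$$f_x(D)=\langle z,x\rangle-\tfrac12\|z\|^2+\tfrac12\|r-z\|^2+\sum_j\big(\lambda|\alpha_j|-\alpha_j\langle D_j,z\rangle\big).\tag{5}$$

If a unit vector has correlation above $\tau$ in absolute value with $m$ true atoms, then $m\tau^2\le1+m\mu$. Hence, for any $\tau$ with $\mu\le\tau^2/2$,
$$m\le2/\tau^2.\tag{6}$$

### A.1 A dual certificate

**Lemma A.1.** *For every $b\in[0,2]^p$,*
$$\mathcal R(D)\ge\frac kp\sum_ih(\lambda b_i)+\lambda\,\mathbb E\sum_j|\alpha_j|\Big(1-\max_{i\in S}b_i|c_{ij}|\Big)-Ck\epsilon.$$

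*Proof.* Let $N_j=\{i:|c_{ij}|>\tau\}$. Let $S'$ consist of those $i\in S$ that share no $N_j$ with another element of $S$. By (6) and (3),
$$\mathbb E|S\setminus S'|\le p'(2/\tau^2)^2(k/p)^2\le4k\epsilon.$$
Let $\beta_i$ be $\gamma_i$ clipped to $[-\lambda b_i,\lambda b_i]$, and let $z=\sum_{i\in S'}\beta_iD_i^0$. Given $S$, cross terms have mean zero. Since $h\le1/2$,
$$\mathbb E\big[\langle z,x\rangle-\tfrac12\|z\|^2\big]=\mathbb E\sum_{i\in S'}h(\lambda b_i)\ge\frac kp\sum_ih(\lambda b_i)-2k\epsilon.$$

Each $N_j$ meets $S'$ at most once, so
$$|\langle D_j,z\rangle|\le\lambda\max_{i\in S}b_i|c_{ij}|+|Y_j|,\qquad Y_j=\sum_{i\in S'\setminus N_j}\beta_ic_{ij}.$$
Hoeffding's lemma, the bound $e^{y/2}\le1+y$ on $[0,1]$, and Maclaurin's inequality give
$$\mathbb E\,e^{\pm Y_j/(2\lambda\tau)}\le\mathbb E\prod_{i\in S}\Big(1+\frac{c_{ij}^2}{\tau^2}\Big)\le\Big(1+\frac{\|D_0\|^2}{p\tau^2}\Big)^k\le e.$$
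Thus $\mathbb E\max_j|Y_j|\le2\lambda\tau\log(2ep')\le C\epsilon$. Substitute into (5) and use $\|\alpha\|_1\le Ck$. ∎

**Proof of Lemma 3.2.** Let $Z$ be any dictionary and take $b_i=1+\Delta(D_i^0,Z)^2/4$. Since $|c_{ij}|=1-\Delta(D_i^0,D_j)^2/2$, the triangle inequality gives $b_i|c_{ij}|\le1+\Delta(D_j,Z)^2/2$. The function $h$ is concave, and $h(2\lambda)>h(\lambda)$ because $\lambda<B$. Hence $h(\lambda b_i)\ge h(\lambda)+c\,\Delta(D_i^0,Z)^2$. Lemma A.1 now gives
$$c\,k\,d(D_0,Z)\le\mathcal E(D)+\tfrac\lambda2Q(Z)+Ck\epsilon.\tag{7}$$
Take $Z=D$. ∎

We need a second consequence of Lemma A.1. For $I\subset[p]$ with $|I|\le C\epsilon p$, define
$$s_j=\mathbb E\Big[|\alpha_j|\Big(1-\max_{i\in S\setminus I}|c_{ij}|\Big)\Big],\qquad\theta_j=\min_{i\notin I}\Delta(D_i^0,D_j),$$
where an empty maximum is zero. Taking $b$ to be the indicator of $[p]\setminus I$ gives the first inequality below, and the second follows from the definitions:
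$$\lambda\sum_js_j\le\mathcal E(D)+Ck\epsilon,\qquad s_j\ge\tfrac12w_j\theta_j^2.\tag{8}$$

### A.2 Inserting an atom

Fix a pool $\mathcal C$ and vectors $g_i\in\pm\mathcal C$ with $\|g_i-D_i^0\|\le\epsilon/\sqrt k$. From now on, $\Gamma_j$ refers to the restricted list of Section 3.1. This list contains $D_j$, so $\Gamma_j\ge0$. The true atoms form a pool, so lower bounds on this $\Gamma_j$ also hold for the unrestricted one.

**Lemma A.2.** *The gains $G_i(D)=\mathcal R(D)-\mathcal R([D,g_i])$ satisfy $\sum_iG_i(D)\ge c\,\mathcal E(D)-Ck\epsilon$.*

*Proof.* Write $\gamma=\beta+\sigma$, where $\beta$ is $\gamma$ clipped to $[-\lambda,\lambda]$, and let $z=D_0\beta$. We have $f_x(D)=\langle r,x\rangle-\frac12\|r\|^2$ and $k\,h(\lambda)=\mathbb E[\lambda\|\sigma\|_1+\frac12\|z\|^2]$. Therefore
$$\mathcal E(D)=\mathbb E\sum_{i\in S}\big(\sigma_i\langle r,D_i^0\rangle-\lambda|\sigma_i|\big)-\tfrac12\mathbb E\|r-z\|^2.\tag{9}$$
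Let $\pi\in(0,1)$ be a small constant and choose $T$ with $\mathcal P(|\gamma_i|>T)=\pi$. We split the sum at $T$.

*Terms with $|\gamma_i|\le T$.* Condition on $S\ni i$ and on $y=x-\gamma_iD_i^0$. Put
$$\phi(t)=f_{y+tD_i^0}(D),\qquad\chi(t)=(\operatorname{sign}(t)\phi'(t)-\lambda)_+,\qquad J=\int_{-T}^T\chi.$$
We have $\phi'(\gamma_i)=\langle r,D_i^0\rangle$, and $|t|\rho(t)\le1/2$ by monotonicity of $\rho$. So the conditional contribution of this term is at most $J/2$.

For $t$ between $0$ and $\gamma_i$, giving $g_i$ the coefficient $\gamma_i-t$ shows that
$$f_x([D,g_i])\le\phi(t)+\lambda|\gamma_i-t|+C\epsilon,$$
because the loss is $C\sqrt k$-Lipschitz in the relevant region. Since $\phi'$ is monotone, the best $t$ gains at least $|\int_0^{\gamma_i}\chi|-C\epsilon$. The mean of this over $\gamma_i$ is at least $\pi J/2-C\epsilon$. Insertion never increases any loss, so these terms contribute at most $\pi^{-1}(\sum_iG_i+Ck\epsilon)$ in total.

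*Terms with $|\gamma_i|>T$.* Let $v_i$ be $D_i^0$ minus its nearest signed learned atom. Then $\|v_i\|=\Delta(D_i^0,D)$ and $\langle v_i,D_i^0\rangle=\|v_i\|^2/2$. By the optimality conditions, the $i$-th term is at most $\sigma_i\langle r,v_i\rangle$. Put $v=\sum_{i:|\gamma_i|>T}\sigma_iv_i$. These terms, together with the last term of (9), contribute at most
$$\mathbb E\big[\langle r,v\rangle-\tfrac12\|r-z\|^2\big]\le\mathbb E\big[\langle z,v\rangle+\tfrac12\|v\|^2\big]\le\tfrac12\pi B^2k\,d(D_0,D).$$
Here cross terms vanish, and $\lambda|\sigma_i|+\sigma_i^2\le B^2$. By Lemma 3.2, the right side is at most $\frac12(\mathcal E(D)+Ck\epsilon)$ when $\pi$ is small enough. Rearranging (9) finishes the proof. ∎

### A.3 Deleting an atom

The next lemma keeps our constants independent of $k$. Its first half is the usual variance argument for down-up walks (cf. Anari et al., 2019).

**Lemma A.3.** *If $\psi:\mathbb R^d\to[0,\infty)$ is $1$-Lipschitz, then $\operatorname{Var}\psi(x)\le B^2\Pr(\psi(x)>0)$.*

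*Proof.* List the pairs $(i,\gamma_i)$, $i\in S$, in random order as $X_1,\dots,X_k$, and let $\psi_m=\mathbb E[\psi\mid X_1,\dots,X_m]$. Condition on $X_1,\dots,X_{m-1}$. Then $G=\psi_{m+1}-\psi_{m-1}$ is symmetric in $X_m,X_{m+1}$, and $g(X_m):=\mathbb E[G\mid X_m]=\psi_m-\psi_{m-1}$ is centered. Sampling without replacement gives $\mathbb E\,g(X_m)g(X_{m+1})\le0$. Hence
$$0\le\mathbb E\big(G-g(X_m)-g(X_{m+1})\big)^2\le\mathbb EG^2-2\,\mathbb Eg^2.$$
The martingale increments thus have nondecreasing variances, and
$$\operatorname{Var}\psi\le k\,\mathbb E(\psi_k-\psi_{k-1})^2\le\mathbb E\sum_{i\in S}\big(\psi(x)-\psi(x-\gamma_iD_i^0)\big)^2.$$
For Lipschitz $F:\mathbb R\to\mathbb R$, Cauchy–Schwarz and $\int_s^Bt\rho(t)\,dt\le B^2\rho(s)/2$ give the Hardy inequality
$$\mathbb E(F(\gamma_i)-F(0))^2\le\tfrac12B^2\,\mathbb EF'(\gamma_i)^2.$$
So $\operatorname{Var}\psi\le\frac12B^2\,\mathbb E\|\nabla_{\gamma_S}\psi\|^2$. This gradient has squared norm at most $2$ by (3), and vanishes almost everywhere on $\{\psi=0\}$. ∎

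Let $D_{-j}$ be $D$ without atom $j$, with residual $r_{-j}$. Put $u_j(x)=f_x(D_{-j})-f_x(D)$ and $U_j=\mathbb Eu_j$. Setting $\alpha_j$ to zero gives the upper bound below, and (5) for $D_{-j}$ with $z=r$ gives the lower bound:
$$\|r_{-j}-r\|^2\le2u_j\le\alpha_j^2.\tag{10}$$
Since $\nabla u_j=r_{-j}-r$, the function $\sqrt{2u_j}$ is $1$-Lipschitz.

Let $\ell=4B^2/\lambda\ge1$ and $\Omega_j=\{|\alpha_j|>\ell\}$. Suppose $w_j\le1/2$, so that $\Pr(\Omega_j)\le w_j\le1/2$. The function $\psi=(\sqrt{2u_j}-\ell)_+$ vanishes off $\Omega_j$. Therefore $\mathbb E\psi^2\le2\operatorname{Var}\psi\le2B^2\Pr(\Omega_j)$. Using $u_j\le\ell^2+\psi^2$ on $\Omega_j$ and (10) off it, we get
$$\mathbb E[u_j1_{\Omega_j}]\le C\Pr(\Omega_j),\qquad U_j\le Cw_j.\tag{11}$$

Now choose
$$I=\{i:\Pr(|\langle r,g_i\rangle|>\lambda/4)>\epsilon\}.$$
Since $\sum_i\mathbb E\langle r,g_i\rangle^2\le2k\|D_0\|^2+2\epsilon^2p\le4\epsilon^2p$, we have $|I|\le C\epsilon p$, so (8) applies. For each true atom, choose one nearest learned atom and call it a *leader*.

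**Lemma A.4.** *If $j$ is not a leader and $w_j\le1/2$, then $U_j\le3\Gamma_j+Cs_j+Ck\epsilon/p$.*

*Proof.* If $\theta_j>1/16$, this follows from (11) and (8). Otherwise, after a sign change, $\|D_j-D_i^0\|=\theta_j\le1/16$ for some $i\notin I$.

Let $a$ be the signed leader of $i$, so that $\|a-D_j\|\le2\theta_j$, and let $a'=2\langle a,D_j\rangle D_j-a$. Replacing $D_j$ by $u$ while keeping the code changes the cost by
$$\alpha_j\langle r,D_j-u\rangle+\tfrac12\alpha_j^2\|D_j-u\|^2.$$
Since $2D_j-a-a'=\|a-D_j\|^2D_j$, the changes for $u=a$ and $u=a'$ sum to $(\lambda|\alpha_j|+\alpha_j^2)\|a-D_j\|^2$. The change for $u=a$ is at least $u_j$, because $a$ duplicates another atom. Thus, off $\Omega_j$,
$$f_x(D^{j\to a'})-f_x(D)\le-u_j+C|\alpha_j|\theta_j^2.$$
On $\Omega_j$ the left side is at most $u_j$. Taking expectations and using (8) and (11),
$$U_j\le\Gamma_j+Cs_j+C\Pr(\Omega_j).\tag{12}$$

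It remains to bound $\Pr(\Omega_j)$. Every true atom other than $D_i^0$ has correlation at most $1/2$ with $D_j$. Hence $\Pr(\Omega_j,\ i\notin S)\le2s_j$.

When $i\in S$, form $x'$ by moving the coefficient $\gamma_i$ to a uniform index outside $S$, and let $r'$ be its residual. The law of $x'$ is that of $x$ given $i\notin S$, which is at most twice the law of $x$. Using the code of $x'$ for $x$ gives
$$f_x(D)\le\langle r',x\rangle-\tfrac12\|r'\|^2+\tfrac12\|x-x'\|^2.$$
By (5) with $z=r'$, it follows that $|\alpha_j|(\lambda-|\langle D_j,r'\rangle|)\le2B^2$. So $\Omega_j$ forces $|\langle D_j,r'\rangle|>\lambda/2$. As $\|D_j-g_i\|\le1/8$, this implies
$$|\langle g_i,r'\rangle|>\lambda/4\qquad\text{or}\qquad|\langle v,r'\rangle|>2\lambda,\quad v=\frac{D_j-g_i}{\|D_j-g_i\|},$$
where the second alternative is absent if $D_j=g_i$.

The first alternative has probability at most $2\epsilon$, since $i\notin I$. For the second, inserting $v$ into $D_{-j}$ lowers the loss by at least $\frac12(|\langle v,r_{-j}\rangle|-\lambda)_+^2$. The mean of this quantity is therefore at most $\Gamma_j+U_j$. By (10),
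$$\mathbb E(|\langle v,r\rangle|-\lambda)_+^2\le8(\Gamma_j+U_j).$$
Markov's inequality now gives
$$\Pr(\Omega_j)\le2s_j+\frac{Ck}p(\epsilon+\Gamma_j+U_j).$$
Substitute this into (12) and absorb $U_j$, using $k/p\le\epsilon_0^2$. ∎

### A.4 The descent inequality

**Proof of Theorem 3.3.** Replacing $D_j$ by $g_i$ gains $G_i(D_{-j})-U_j$. Lemma A.2 and $\mathcal E(D_{-j})\ge\mathcal E(D)$ therefore give
$$\Gamma_j+U_j\ge\frac{c\,\mathcal E(D)-Ck\epsilon}p.\tag{13}$$
There are at most $p$ leaders. Since $\sum_jw_j\le k/(2\lambda)$, at most $k/\lambda\le p$ indices have $w_j>1/2$. By (8), at most $p'/4$ indices have $s_j>4(\mathcal E(D)+Ck\epsilon)/(\lambda p')$. If $p'\ge8p$, at least half of the indices remain. For these, Lemma A.4 and (13) give
$$4\Gamma_j\ge\frac{c\,\mathcal E(D)-Ck\epsilon}p-\frac{C(\mathcal E(D)+Ck\epsilon)}{p'}.$$
This implies (4) when $C_0$ is large enough. The last claim follows from Lemma 3.2. ∎

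**Proof of Corollary 3.4.** We use the usual covering argument (Gribonval et al., 2015). The loss lies in $[0,B^2k]$ and changes by at most $Ck^2\xi$ when every atom moves by at most $\xi$. Take a net of size $(3/\xi)^{dp'}$ with $\xi=c\epsilon/(kp)$. Hoeffding's inequality then shows that, with probability at least $1-\eta$, the empirical risk $\mathcal R_n$ is uniformly within $k\epsilon/p$ of $\mathcal R$.

By (4), for a suitable $C$, each round lowers $V=\mathcal R_n-k\,h(\lambda)-Ck\epsilon$ by at least $cV/p$ in conditional expectation. Initially $V\le Ck$. Iterating and applying Lemma 3.2 proves the rate.

For the pool, suppose $i\in S$, $|\gamma_i|\ge1/2$, and all other coefficients are at most $\epsilon/(8k)$ in absolute value. Then $\Delta(x/\|x\|,D_i^0)\le\epsilon/\sqrt k$. By monotonicity of $\rho$, this event has probability at least $c\,(k/p)(\epsilon/(8Bk))^{k-1}$. A union bound over $i$ finishes the proof. ∎

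## B Distillation Guarantees

**Proof of Proposition 4.1.** The claim is trivial if $\min_jw_j>1/2$. Otherwise, apply (13) and (11) to the least used atom, with $\Gamma_j=0$, and then use Lemma 3.2. ∎

**Proof of Theorem 4.2.** Take $I=\emptyset$ in (8), and let $Z$ consist of $p$ columns that include all leaders. Then $\Delta(D_j,Z)\le2\theta_j$, so
$$Q(\hat D)\le a\,Q(Z)\le\frac{8a}\lambda\big(\mathcal E(D)+Ck\epsilon\big).$$
By (7), $c\,k\,d(D_0,\hat D)\le a(\mathcal E(D)+Ck\epsilon)$.

Distinct true atoms are at distance $\Delta\ge1$. So those with $\Delta(D_i^0,\hat D)<1/2$ have distinct nearest columns, and we match them to these. Match the others arbitrarily, each at cost at most $2\le8\Delta(D_i^0,\hat D)^2$. The total cost is at most $8p\,d(D_0,\hat D)$. ∎

## C Construction of the Traps

Notation in this appendix is independent of the proofs above. We first study the limiting objective
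$$\Psi(W)=\min\{\|A\|_1:WA=I\},$$
where the norm is entrywise and the value is $+\infty$ if no such $A$ exists. We then transfer the conclusions to $\mathcal R$.

Take the projective or the affine plane of order $q$. It has $v$ points, $t$ points on each line and $q+1$ lines through each point, where $(v,t)=(q^2+q+1,q+1)$ or $(q^2,q)$. The number of lines is $v$ or $v+q$, respectively. Let $N$ be the line–point incidence matrix, so that $G=N^TN=qI+\mathbf 1\mathbf 1^T$. Set
$$\nu=\frac1{q+1}+\frac q{(q+1)^2t},\qquad\kappa^2=t(1-\nu),\qquad a_0=\frac\kappa q.$$
For a line $L$ and a point $i$, define
$$H_L=\frac q\kappa G^{-1}1_L=\frac1\kappa\Big(1_L-\frac{\mathbf 1}{q+1}\Big),\qquad y_i=\frac{tq}\kappa G^{-1}e_i.$$
Using $v+q=(q+1)t$, one computes $q^2G^{-2}1_L=1_L-\nu\mathbf 1$. It follows that $\|H_L\|=1$ and
$$e_i=a_0\sum_{L\ni i}H_L,\qquad\langle y_i,H_L\rangle=\frac{1_{i\in L}-\nu}{1-\nu},\qquad H_L=\frac1t\sum_{i\in L}y_i.\tag{14}$$
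Let $H$ have columns $H_L$. The vectors $y_i$ are strict dual certificates, and the $H_L$ with $L\ni i$ are linearly independent. Hence $a_0N$ is the unique optimal $A$ for $H$.

### C.1 Local optimality

**Lemma C.1.** *For $q>12$, $H$ is a strict local minimizer of $\Psi$ among matrices whose columns have norm at most $1$.*

*Proof.* We use the rescaling of Bach et al. (2008). Let $\omega=\kappa/(qt)$ and
$$T(A)=\operatorname{tr}\big((A^TA)^{-1}\big)+\omega^2\sum_L\|A_L\|_1^2,$$
where $A_L$ is row $L$. We claim that $N$ is a strict local minimizer of $T$. The first-order term of $T(N+Y)$ is
$$\frac2{q^2}\sum_{(L,i):\,i\notin L}\big((1-\nu)|Y_{Li}|+\nu Y_{Li}\big).$$
This dominates all higher-order terms that involve these entries. It therefore suffices to consider $Y$ supported on the incidences.

Put $\Sigma=N^TY+Y^TN$, and let $\Pi$ project onto $\mathbf 1^\perp$. The second-order term is at least
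$$\operatorname{tr}(G^{-2}\Sigma G^{-1}\Sigma)-\operatorname{tr}(YG^{-2}Y^T)\ge q^{-3}\|\Pi\Sigma\Pi\|_F^2-q^{-2}\|Y\|_F^2.$$
Let $\varrho=Y\mathbf 1$ and $\sigma=Y^T\mathbf 1$. We have $\Sigma_{ii}=2\sigma_i$, and $\Sigma_{ii'}=Y_{Li}+Y_{Li'}$ for the line $L$ through $i\ne i'$. Thus
$$\|\Sigma\|_F^2=4\|\sigma\|^2+2\|\varrho\|^2+2(t-2)\|Y\|_F^2.$$
Also $\Sigma\mathbf 1=N^T\varrho+t\sigma$ and $\|\Pi N^T\|^2=q$, so
$$\|\Sigma\|_F^2-\|\Pi\Sigma\Pi\|_F^2=\frac2v\|\Pi\Sigma\mathbf 1\|^2+\frac{(2t\,\mathbf 1^T\sigma)^2}{v^2}\le\frac{4q}v\|\varrho\|^2+\frac{4t^2}v\|\sigma\|^2.$$
Since $t^2\le v+q$ and $\|\sigma\|^2\le(q+1)\|Y\|_F^2$, we obtain $\|\Pi\Sigma\Pi\|_F^2\ge(2q-12)\|Y\|_F^2$. This proves the claim.

Now let $W\to H$ along a sequence with $\Psi(W)\le\Psi(H)$. By uniqueness, the optimal matrices $A$ tend to $a_0N$. Divide $A_L$, and multiply $W_L$, by $(\omega\|A_L\|_1)^{1/2}$. This gives $A'\to N$ and $W'A'=I$. The pseudoinverse is the unique left inverse of least Frobenius norm, so
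$$T(A')\le\|W'\|_F^2+\omega^2\sum_L\|A_L'\|_1^2\le2\omega\Psi(W)\le2\omega\Psi(H)=T(N).$$
Eventually $A'=N$ and equality holds throughout. Then $W'=G^{-1}N^T$ and $W$ has unit columns, so $W=H$. ∎

### C.2 Atom-wise optimality

**Lemma C.2.** *Let $q$ be a sufficiently large prime, and let $H$ now be any finite direct sum of the two matrices above. If $\|u\|\le1$ and $u\ne\pm H_L$, then $\Psi(H^{L\to u})>\Psi(H)$.*

*Proof.* Points and lines range over all summands. For both types of plane, $a_0\sqrt q\to1$ as $q\to\infty$.

*Step 1: coordinates.* The columns in a parallel class sum to a constant vector on their summand. We may therefore write $u=\sum_Mz_MH_M+u_0$, where $z$ has median zero on each parallel class, and $u_0$ is constant on each affine summand and zero on the projective ones.

In an affine summand, pairing with $a_0(1_M-1_{M'})$ for parallel lines extracts the difference of the coefficients of $H_M$ and $H_{M'}$. In a projective summand, pairing with $a_01_M$ extracts the coefficient of $H_M$. Each parallel class contains a line with $z_{M'}=0$, so in both cases $|z_L|\le\sqrt2$.

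We may assume $\Psi(H^{L\to u})<\infty$. For each point $i$, take an optimal representation $e_i=au+\sum_M\alpha_MH_M$ with $\alpha_L=0$. Its excess cost is $X_i=|a|+\|\alpha\|_1-(q+1)a_0$, and we must show $\sum_iX_i>0$. The same pairings give
$$\alpha_M=a_01_{i\in M}-az_M+m_M,$$
where $m$ is constant on parallel classes and zero on projective summands. For $M\ni i$ put
$$P_{iM}=\sum_{M'\ni i,\ M'\ne M}|z_{M'}|,\qquad O_i=\sum_{M'\not\ni i}|z_{M'}|,\qquad V_i=\sum_{M'\not\ni i}|\alpha_{M'}|.$$
Since $q$ is odd, zero remains a median after one line is deleted from a class. Thus $V_i\ge|a|O_i$.

The vector $y_i-H_M$ is orthogonal to $u_0$. By (14), its inner product with $H_{M'}$ is $(1_{i\in M'}-|M\cap M'|/t)/(1-\nu)$. Hence
$$|\langle u,y_i\rangle|\le|\langle u,H_M\rangle|+\frac{P_{iM}+O_i/t}{1-\nu}.$$
Pairing the representation of $e_i$ with $y_i$ now gives, for every $M\ni i$,
$$X_i\ge|a|\big(1-|\langle u,H_M\rangle|-1.01P_{iM}\big)+0.99V_i.\tag{15}$$

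*Step 2: the total gain.* Call $i$ a gainer if $X_i<0$. A gainer has $1.01P_{iM}>0.99O_i$ for every $M\ni i$. Since $O_i\ge\sum_{i'\in M\setminus\{i\}}P_{i'M}$, no line contains three gainers. The lines through each gainer carry more than $0.49\|z\|_1$ of the mass of $z$, so there are at most four gainers.

Let $i_0$ be the gainer whose lines carry the most mass. It gains at most $(q+1)a_0$. For any other gainer $i$, take $M$ through $i$ and $i_0$, or any $M\ni i$ if they lie in different summands. Then $O_i\ge P_{iM}$, and (15) gives $X_i\ge-0.02V_i\ge-0.02(q+1)a_0$. The total gain is therefore at most $1.1\sqrt q$.

*Step 3: the points of $L$.* Let $Z=\sum_{M\ne L}|z_M|$ and $\xi=\min\{1-|\langle u,H_L\rangle|,\ |z_L|\}$. For $i\in L$ we have $m_L=az_L-a_0$, and the median property gives $V_i\ge\frac{q-1}2|m_L|$. Also $P_{iL}+O_i=Z$ and $\sum_{i\in L}P_{iL}\le Z$. By (15),
$$X_i\ge|a|\beta_i+\frac{q-1}{100}|a_0-az_L|,\qquad\beta_i=\xi+0.97Z-1.98P_{iL}.$$

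Suppose first that $Z\ge10|z_L|$. All but at most $100$ points of $L$ have $\beta_i\ge9|z_L|$, and hence $X_i\ge9a_0$. Their total excess is at least $8\sqrt q$, which exceeds the total gain.

Suppose instead that $Z<10|z_L|$. Then $\xi>0$ and $|\beta_i|\le12|z_L|$, so $X_i\ge a_0\beta_i/|z_L|$. Summing,
$$\sum_{i\in L}X_i>0.9\sqrt q\,\frac Z{|z_L|}\ge0.$$
This suffices unless there is a gainer $i\notin L$. In that case choose $M\ni i$ with $|\langle u,H_M\rangle|\le0.01$, which is possible because $\|H\|^2\le2$. By (15), $1.01Z\ge0.99(1+|z_L|)$. Since $|z_L|\le\sqrt2$, we get $Z/|z_L|\ge1.6$. The excess on $L$ is then above $1.4\sqrt q$, which again exceeds the total gain. ∎

### C.3 Proof of Theorem 3.1

**Positive $\lambda$.** Let $\Phi(W)=\sum_i\mathbb Ef_{\gamma_ie_i}(W)$, with $\gamma_i\sim\mathcal P$. It is continuous and additive over direct sums. As $\lambda\downarrow0$, the function $\Phi/(\lambda\mathbb E|\gamma_i|)$ increases to $\Psi$. The open sets on which it exceeds $\Psi(H)$ therefore increase to $\{\Psi>\Psi(H)\}$. This gives the following fact.

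> (∗) If $\Psi>\Psi(H)$ on a compact set, then $\Phi>\Phi(H)$ on a fixed neighborhood of that set, for all small $\lambda$.

For each type of plane, let $\mathcal W$ be the set of matrices with $\|W_L\|\le1$ and $\|W_L-H_L\|\le2\delta$ for all $L$. By Lemma C.1 and the full row rank of $H$, we can fix $\delta\le1/(4\sqrt q)$ so that $H$ is the only minimizer of $\Psi$ on $\mathcal W$ and
$$\|y\|\le\|W^Ty\|_\infty/(2\delta)\qquad\text{for all }y\text{ and all }W\in\mathcal W.\tag{16}$$
Let $\mathcal M$ be the set of minimizers of $\Phi$ on $\mathcal W$, and let $K=1+8k^2q^2/\delta^2$. We claim that for small $\lambda$:

1. Every member of $\mathcal M$ has unit columns, each within $\delta/2$ of the corresponding $H_L$.
2. If $W$ is a direct sum of at most $K$ members of $\mathcal M$ and $\|u\|\le1$, then $\Phi(W^{L\to u})\ge\Phi(W)$. Equality forces $u$ to be a unit vector in the summand of $L$, within $\delta/2$ of $\pm H_L$.

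By (∗), $\mathcal M$ shrinks to $\{H\}$ as $\lambda\to0$. Lemma C.2 and (∗) then give strict inequality in claim 2 whenever $\min_\pm\|u\pm H_L\|\ge\delta$. The case $u=0$ shows that every column is used with positive probability. Lengthening a column of norm below $1$ would thus lower $\Phi$, which proves claim 1.

It remains to treat $\|u-H_L\|<\delta$, up to sign. By (16), the residuals of points in other summands have correlation at most $\lambda/2$ with $u$, so their losses are unchanged. For points in the summand of $L$, projecting onto that summand cannot increase the loss, and it yields a member of $\mathcal W$. The definition of $\mathcal M$ and claim 1 now give claim 2.

**A region of dictionaries.** Fix such a $\lambda$. It suffices to prove the theorem eventually along every sequence of instances with $\mu\to0$ and $p\to\infty$. All $o(1)$ terms below are uniform, and those used in definitions denote thresholds that tend to zero slowly enough. Optimal codes have bounded $\ell_1$ norm, so moving the signal and all atoms by $o(1)$ changes a loss by $o(1)$.

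Split the true atoms into $m$ groups of size $q^2$ and $m'$ groups of size $q^2+q+1$, and identify each group with the points of a plane. Let $E_g$ hold the true atoms of group $g$. Give the group a block $D_g$ of learned atoms, one for each line, for a total of $p'$ atoms. Write $W_g=E_g^TD_g$.

Let $\mathcal U\subset\mathcal D_{p'}$ be the compact set on which every atom $j=(g,L)$ satisfies
$$\|E_g^TD_j-H_L\|\le\delta,\qquad\|D_j-E_gE_g^TD_j\|\le\delta_1.$$
It eventually contains the dictionary whose blocks $D_g^*$ are obtained by normalizing the columns of $E_gW^*$, with $W^*\in\mathcal M$.

On $\mathcal U$, atoms of different groups, whether true or learned, have inner products at most $3\delta_1+o(1)$ in absolute value. Fix $\delta_1>0$ small enough in terms of $\lambda$, $k$ and $B$. If a sample is coded with only the blocks whose groups meet $S$, its residual then has correlation below $\lambda$ with every other atom. So only those blocks are used.

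Call $S$ *clean* if its elements lie in distinct groups and $E_g^TD_{g'}=o(1)$ for any two of these groups. For $D\in\mathcal U$,
$$\sum_{i\in S}\mathbb Ef_{\gamma_ie_i}(W_{g(i)})-o(1)\ \le\ \mathbb E[f_x(D)\mid S]\ \le\ \sum_{i\in S}\mathbb Ef_{\gamma_iD_i^0}(D_{g(i)}),\tag{17}$$
where the lower bound requires $S$ to be clean. For the upper bound, add the individual codes; their residuals are independent and centered. For the lower bound, apply $E^T$ to the signal and the atoms, where $E$ holds the true atoms of the groups meeting $S$. This map has norm $1+o(1)$ and sends the used blocks to $\bigoplus_gW_g+o(1)$.

**A local minimizer.** Let $D$ minimize $\mathcal R$ on $\mathcal U$, and let $\Phi_g^*$ be the minimum of $\Phi$ on $\mathcal W$ for the type of $g$. Call $g$ *settled* if $W_g$ is within $o(1)$ of $\mathcal M$. By claim 1, a settled group has $D_g=E_gW_g+o(1)$, so its terms on the two sides of (17) agree up to $o(1)$.

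By (6), a random support is clean with probability $1-o(1)$. Comparing $D$ with the dictionary of blocks $D_g^*$ through (17) gives
$$\frac1p\sum_g\big(\Phi(W_g)-\Phi_g^*\big)\le o(1).$$
Each $W_g$ is within $o(1)$ of $\mathcal W$, so each summand is at least $-o(1)$. By compactness, all but $o(p)$ groups are settled.

Now fix any $g$, and let $D'$ be $D$ with $D_g$ replaced by $D_g^*$. Only supports meeting $g$ are affected. By (6) and the previous paragraph, with conditional probability $1-o(1)$ such a support is clean and its other groups are settled. So (17) gives
$$0\le\frac pk\big(\mathcal R(D')-\mathcal R(D)\big)\le\Phi_g^*-\Phi(W_g)+o(1).$$
Thus every group is settled. By claim 1, $D$ lies in the interior of $\mathcal U$, and is therefore a local minimizer of $\mathcal R$. Moreover,
$$|\langle D_i^0,D_j\rangle|\le1/\kappa+\delta+o(1)\le2/\sqrt q.$$

**No replacement helps.** Suppose that, along a subsequence, $\mathcal R(D^{j\to u})<\mathcal R(D)$ for some $j=(g_0,L)$ and some unit vector $u$. Let $\mathcal B$ consist of $g_0$ and all groups with $\|E_g^Tu\|\ge\delta/k$. By (6) with $\tau=\delta/(2kq)$, we have $|\mathcal B|\le K$.

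If $S$ misses $\mathcal B$, then atom $j$ is unused. The residual $r$ is within $o(1)$ of the span of the groups meeting $S$, and (16) gives $\|E_g^Tr\|\le\lambda/(2\delta)+o(1)$ for each of them. Hence $|\langle u,r\rangle|\le\lambda/2+o(1)$, and the replacement leaves the loss unchanged.

If $S$ meets $\mathcal B$, then with conditional probability $1-o(1)$ it does so in exactly one index, and its other indices lie in distinct groups with $E_g^Tu=o(1)$. Apply the projection argument of (17) to $D^{j\to u}$, using the true atoms of $\mathcal B$ and of these groups. All remaining blocks project to $o(1)$, because they are settled. Comparing with the upper bound in (17) for $D$ gives
$$0>\frac pk\big(\mathcal R(D^{j\to u})-\mathcal R(D)\big)\ge\Phi(W^{L\to\tilde u})-\Phi(W)-o(1),$$
where $W=\bigoplus_{g\in\mathcal B}W_g$ and $\tilde u=(E_g^Tu)_{g\in\mathcal B}$ has norm at most $1+o(1)$.

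Pass to a subsequence on which $W$ and $\tilde u$ have fixed dimensions and converge. The limit attains equality in claim 2. So $\tilde u$ tends to a unit vector in the summand of $g_0$, within $\delta/2$ of $\pm H_L$. Eventually one of $D^{j\to\pm u}$ therefore belongs to $\mathcal U$. This contradicts the minimality of $D$ on $\mathcal U$, so $D$ is an atom-wise minimizer. ∎
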